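# When Does Iterative Trimming of the Linear Probability Model Work?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposed remedy for the bias of the linear probability model is to delete observations with fitted values outside the unit interval and re-estimate until none remain. We determine when this works under the ramp model. Barring ties, either the surviving regressors become collinear, or the estimator is root-$N$ consistent and asymptotically normal with valid robust standard errors. We give a necessary and sufficient condition for the second outcome. For continuous regressors it is enough that the mean squared error of the linear approximation to the response probability $p$ be below $E[\min(p,1-p)^2]$, and this threshold is sharp. The estimator is not generally equivalent to nonlinear least squares. It can delete an entire treatment group in a design where OLS recovers the average partial effects. Allowing deleted observations to return can produce an endless cycle, even in large samples.

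## 1 Introduction

Researchers who fit a linear probability model (LPM) often find fitted values below zero or above one. Horrace and Oaxaca (2006) show that OLS is generally inconsistent for the index coefficients when the response probability is a linear index truncated at zero and one, the ramp model. They suggest trimming the offending observations. An earlier working paper, Horrace and Oaxaca (2003), proposes a sequential version, describes it as consistent, and reports favorable simulations.

Chen, Martin and Wooldridge (2023), henceforth CMW, call the repeated procedure iterative trimming OLS (ITO). They observe that a Newton step for nonlinear least squares (NLS) estimation of the ramp model is an OLS regression on a trimmed sample. From this they conclude, as does their 2026 revision, that the asymptotic theory of NLS justifies ITO.

Two questions remain. First, ITO as described deletes observations for good, whereas a Newton step reconsiders the whole sample. The early regressions are inconsistent, so ITO can permanently delete observations that NLS uses. Second, recognizing an algorithm as Newton's method does not show that it converges from the OLS starting value. We know of no condition on the distribution of the regressors under which either version has been proved consistent when OLS is not.

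In this paper we ask where the trimming ends. We show that, in the limit, ITO cannot settle on a wrong answer while retaining enough data to identify the coefficients. It can, however, run out of data. We characterize the designs in which it does not, give a sharp sufficient condition that involves only the first regression, and derive the limiting distribution of the estimator run to termination. Equivalence with NLS holds with one regressor or with elliptical regressors. When the regressors have full support, it holds only if the OLS slopes were already correct up to scale. Finally, we show that each version of the algorithm can fail when the ramp model is true.

Related iterations appear elsewhere. Buchinsky (1994) trims on fitted values in censored quantile regression, Johansen and Nielsen (2013) analyze iterated trimming on residuals, and Jagatap and Hegde (2018) study alternating least squares for piecewise linear networks. These methods reselect from the full sample in each round. With permanent deletion, the final sample depends on an unbounded number of estimated hyperplanes, which calls for a different argument.

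Section 2 defines the two procedures and finds the population limit of ITO. Section 3 asks when enough observations survive, and Section 4 gives the large-sample theory. Section 5 presents three failures. Section 6 draws practical conclusions. Proofs are collected in the Appendix.

## 2 The Ramp Model and the Trimming Sequence

Let $y$ be binary and let $x$ be a $1\times K$ vector with first element one. The ramp model is

$$P(y=1\mid x)=R(x\beta),\qquad R(s)=\min\{1,\max\{0,s\}\}. \tag{2.1}$$

Write $z=x\beta$, $p=R(z)$ and $u=y-p$. The *band* of a coefficient vector $b$ is $B(b)=\{x:0<xb<1\}$, and $B=B(\beta)$ is the true band. Outside $B$ we have $u=0$ almost surely. For a set $S$ of regressor values, let $A(S)=E[x'x1_S]$.

**Assumption 1.** The data $(y_i,x_i)$, $i=1,\dots,N$, are i.i.d. from (2.1). Also $E\|x\|^4<\infty$, $P(z=0)=P(z=1)=0$, and $A(B)$ is nonsingular.

The population version of ITO starts with $S_0$ equal to the whole space and sets

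$$b_t=A(S_t)^{-1}E[x'p1_{S_t}],\qquad S_{t+1}=S_t\cap B(b_t). \tag{2.2}$$

Thus $b_0=\gamma$, the linear projection coefficient. If some $A(S_t)$ is singular, the sequence stops and we put $S_\infty=S_t$. Otherwise $S_\infty=\bigcap_tS_t$. We call the design *regular* if $A(S_\infty)$ is nonsingular, and then define $b_\infty$ by the first formula in (2.2).

The sample version runs OLS of $y_i$ on $x_i$ in each round, producing $\hat b_t$, $\hat S_t$ and $\hat S_\infty$. It either breaks down because the remaining regressors are collinear, or reaches a round in which nothing is deleted. In the second case $\hat b_t$ is constant from then on, and its value is the ITO estimator $\tilde\beta$.

The *Newton version* uses $\hat S_{t+1}=B(\hat b_t)$ instead, so deleted observations may return. This is the version that CMW relate to NLS. It is presumably also the one they compute, since they report occasional infinite loops, which cannot occur when the sample only shrinks.

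**Assumption 2 (no ties).** $P(x\in S_t,\ xb_t\in\{0,1\})=0$ for each $t\in\{0,1,\dots,\infty\}$ at which $b_t$ is defined.

This holds if some regressor is continuously distributed given the others and has a nonzero coefficient in each $b_t$.

**Theorem 1.** *Under Assumptions 1 and 2, in a regular design, $b_t\to\beta$ and $P(S_\infty\setminus B)=0$. Moreover, $\|b_{t+1}-\beta\|\le\varepsilon_t\|b_t-\beta\|$ for a sequence $\varepsilon_t\to0$. If Assumption 1 holds and $(x_2,\dots,x_K)$ has a density, Assumption 2 is satisfied in every regular design.*

The proof is in the Appendix. It rests on the inequality for monotone Lipschitz links that Kakade et al. (2011) use to learn generalized linear models. The theorem places the survivors inside the true band, but it does not say that they fill it.

## 3 When Does Enough of the Population Survive?

Let $m=\min(p,1-p)$, and define

$$\Delta(S)=\min_bE[(p-xb)^21_S],\qquad \kappa(S)=\inf_{a\ne0}E\big[m^21_S1\{xa\ne0\}\big].$$

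The first quantity is the approximation error of the LPM on $S$. The second is the least $m^2$-weighted mass whose removal confines the informative part of $S$ to a hyperplane. With a density, $\kappa(S)=E[m^21_S]$.

A deleted point has a fitted value outside $(0,1)$, so it accounts for at least $m^2$ of the approximation error. Refitting never increases the remaining error. The initial error therefore limits all later deletions combined.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For every round $t$,*

$$E[m^21_{S_t\setminus S_\infty}]\le\Delta(S_t). \tag{3.1}$$

*(b) The design is regular if $\Delta(S_t)<\kappa(S_t)$ for some $t$. Under Assumption 2, this condition is also necessary.*

Taking $t=0$ gives the sufficient condition

$$E[(p-x\gamma)^2]<\kappa(S_0). \tag{3.2}$$

For continuous regressors the right side is $E[\min(p,1-p)^2]$. Section 5.2 shows that it cannot be multiplied by any constant larger than one.

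Condition (3.2) can often be checked by hand. In the design of Table 1 of CMW (2023), $z=0.6+0.2v-0.3d$, where $v$ is standard normal, $d$ is binary, and $(v,d-\frac12)$ is symmetric about zero. The left side of (3.2) is at most

$$E(p-z)^2\le0.04\{E(v-2)_+^2+E(v-1.5)_+^2\}<0.0012.$$

Since $m\ge0.2$ when $|v|<\frac12$, the right side is at least $0.04\min_jP(|v|<\frac12,\,d=j)>0.007$.

For some designs, no restriction on the approximation error is needed. The next result uses the linear conditional mean condition of Ruud (1983) and Li and Duan (1989). It holds when there is one nonconstant regressor and when the regressors are elliptically distributed.

**Theorem 3.** *(a) Let Assumption 1 hold, let $z$ have no atoms, and let $E(x\mid z)$ be affine in $z$. Then the design is regular, Assumption 2 holds, and*

$$xb_t=a_t+c_tz,\qquad 0<c_0\le c_1\le\cdots\to1,\qquad B\subset B(b_{t+1})\subset B(b_t).$$

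*In particular, $S_\infty=B$ up to a null set.*

*(b) If $K=2$, ITO and the Newton version produce the same iterates in every sample.*

Part (a) confirms the intuition of Horrace and Oaxaca for these designs. No informative observation is lost in the population, and the attenuation of the slopes shrinks monotonically to zero.

## 4 The Limiting Distribution of the Trimming Estimator

Let $A_N(S)=N^{-1}\sum_ix_i'x_i1\{x_i\in S\}$ and $\Omega(S)=E[p(1-p)x'x1_S]$. The following theorem places no limit on the number of rounds.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) In a regular design, ITO terminates without breaking down with probability approaching one, $A_N(\hat S_\infty)\overset p\to A(S_\infty)$, and*

$$\sqrt N(\tilde\beta-\beta)=A(S_\infty)^{-1}\frac1{\sqrt N}\sum_{i=1}^Nx_i'u_i1\{x_i\in S_\infty\}+o_p(1). \tag{4.1}$$

*Hence $\sqrt N(\tilde\beta-\beta)\Rightarrow\mathcal N(0,V)$, where $V=A(S_\infty)^{-1}\Omega(S_\infty)A(S_\infty)^{-1}$. The heteroskedasticity-robust variance matrix from the last regression, multiplied by $N$, is consistent for $V$.*

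*(b) In any other design, the smallest eigenvalue of $A_N(\hat S_\infty)$ converges to zero in probability.*

The proof is in the Appendix. For regressors with a density, Assumption 1 and (3.2) alone imply all of part (a).

The early rounds affect (4.1) through $S_\infty$, which matters for the comparison with NLS. Let $\hat\beta$ minimize $\sum_i(y_i-R(x_ib))^2$ over a compact set with $\beta$ in its interior.

**Theorem 5.** *Under the conditions of Theorem 4(a), $\sqrt N(\tilde\beta-\hat\beta)\overset p\to0$ if and only if $P(B\setminus S_\infty)=0$. If $(x_2,\dots,x_K)$ has support $\mathbb R^{K-1}$ and the slopes in $\beta$ are not all zero, this requires the slopes in $\gamma$ to be proportional to those in $\beta$.*

The estimators are thus asymptotically equivalent in the setting of Theorem 3(a). They need not be equivalent under (3.2). To see this, take $K\ge3$ and mix a density supported in $B$, having mean $\mu$ and variance $\Sigma$, with weight $\epsilon$ on a second density that has full support. Condition (3.2) holds for small $\epsilon$. Writing $w=(x_2,\dots,x_K)$, the slope part of $\gamma-\beta$ is

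$$\epsilon\,\Sigma^{-1}E_2[(w-\mu)'(p-z)]+O(\epsilon^2),$$

where $E_2$ refers to the second density. Concentrating that density near a suitable point outside $B$ makes this vector nonparallel to the slopes in $\beta$.

## 5 Three Designs in Which Trimming Fails

The ramp model is correct and NLS is consistent in each design below.

### 5.1 A Randomized Treatment

Let $x=(1,v,d)$, with $v$ standard normal and $d$ an independent treatment indicator with $P(d=1)=0.1$. Let

$$z=\tfrac12+5v-15d.$$

Untrimmed OLS recovers both average partial effects (APEs). By independence, $\gamma_d$ is the average treatment effect. By Stein's identity, as in Stoker (1986), $\gamma_v=5P(B)$, the APE of $v$.

We have $\gamma_v\ge4.5\,P(|v|<0.1)>0.358$. The population fitted value for a treated unit is $E(p\mid d=1)+\gamma_vv$, and $0<E(p\mid d=1)<0.002$. This fitted value exceeds one at $v=2.8$ and is negative at $v=-1$. With probability approaching one, therefore, the first round deletes every treated unit with $v\notin(-1,2.8)$. The remaining treated units have $z<-\frac12$, and so $y=0$.

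In every later regression, the fitted values of these units average to zero, so at least one of them is deleted. ITO cannot stop while any treated unit remains. The intermediate estimates are also inconsistent. The mean $\bar x$ of the remaining treated units satisfies $\bar x\hat b_t=0$, $\bar x\beta<-\frac12$ and $\|\bar x\|<4$. Hence $\|\hat b_t-\beta\|>\frac18$ for every $t\ge1$ at which $\hat b_t$ exists.

### 5.2 Continuous Regressors at the Threshold

Failure requires neither discrete regressors nor more than a slight violation of (3.2).

**Theorem 6.** *For every $\epsilon>0$ there is a design satisfying Assumption 1, with two bounded regressors having a joint density, such that*

$$E(p-x\gamma)^2<(1+\epsilon)\,E[\min(p,1-p)^2]$$

*and the following holds with probability approaching one. ITO breaks down, and $\|\hat b_t-\beta\|>\frac18$ for every $t\ge1$ at which $\hat b_t$ exists.*

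### 5.3 Readmitting Deleted Observations

CMW encounter loops when very few observations remain. The Newton version can also loop while retaining nearly all of an arbitrarily large sample, and no condition like (3.2) prevents this.

**Theorem 7.** *For every $\epsilon>0$ there is a design with three bounded regressors, satisfying Assumptions 1 and 2 and $\Delta(S_0)<\epsilon\kappa(S_0)$, for which the following holds with probability approaching one. The Newton version started at OLS enters a cycle of length three. Every subsample contains at least $(1-\epsilon)N$ observations, and every iterate is at distance more than one from $\beta$.*

In this design ITO is consistent, by Theorems 2 and 4. Newton's method is known to cycle on some piecewise linear systems, even with a positive definite matrix (Armijo, Bello-Cruz and Haeser, 2022). Theorem 7 shows that this can happen in a correctly specified ramp model, from the OLS start, and that it persists as $N$ grows.

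## 6 Implications for Empirical Practice

Researchers who trim should say whether deleted observations may return, since the two procedures are guaranteed to agree only in special cases. With permanent deletion, the relevant diagnostic is whether the surviving sample is large and far from collinear. If it is, Theorem 4 supports the final coefficients and their robust standard errors. Counts should be examined within each category of a dummy variable, because a group with a rare outcome can disappear on its own.

The final slopes estimate index coefficients. To estimate the APE of a continuous regressor, its slope should be multiplied by the share of the *original* sample with $0<x_i\tilde\beta<1$. The share that survived is not a substitute. It converges to $P(S_\infty)$, which can be smaller than $P(B)$.

Our consistency results assume that the ramp model is true. Under misspecification, (3.1) still holds with $p=E(y\mid x)$, but we have not characterized the limit. We also do not know whether every log-concave design is regular.

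## Appendix

Throughout, let

$$\nu(S)=E[\|x\|^21_S],\qquad H(r)=\{x:\min(|z|,|z-1|)\le r\|x\|\},\qquad\omega(r)=\nu(H(r)).$$

By Assumption 1, $\omega(r)\downarrow0$ as $r\downarrow0$. If $\|b-\beta\|\le r$, then $|xb-z|\le r\|x\|$, and therefore

$$B(b)\,\triangle\,B\subset H(r),\qquad |p-z|\le r\|x\|1_{H(r)}\ \text{ on }B(b). \tag{A.1}$$

In a regular design, $\lambda>0$ denotes the smallest eigenvalue of $A(S_\infty)$.

### Proof of Theorem 1

Dominated convergence gives $b_t\to b_\infty$, so $f=xb_\infty$ lies in $[0,1]$ on $S_\infty$. Since $z-f$ is linear in $x$, the normal equations give

$$E[(R(z)-f)(z-f)1_{S_\infty}]=0.$$

For $f\in[0,1]$, we have $(R(z)-f)(z-f)\ge(R(z)-f)^2$. Hence $f=R(z)$ almost surely on $S_\infty$. Assumption 2 then gives $0<R(z)<1$ and $f=z$ almost surely on $S_\infty$. Thus $P(S_\infty\setminus B)=0$, and $b_\infty=\beta$ because $A(S_\infty)$ is nonsingular.

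Next, $b_{t+1}-\beta=A(S_{t+1})^{-1}E[x'(p-z)1_{S_{t+1}}]$ and $S_{t+1}\subset B(b_t)$. By (A.1), we may take $\varepsilon_t=\omega(\|b_t-\beta\|)/\lambda$.

Finally, suppose there is a density. A tie then requires $xb_t\equiv0$ or $xb_t\equiv1$. For finite $t$ this would make $S_{t+1}$ empty, contradicting regularity. For $t=\infty$, replacing $y$ by $1-y$ if necessary, suppose $b_\infty=0$. The identity $f=R(z)$, which did not use Assumption 2, gives $z<0$ almost surely on $S_\infty$.

Let $a$ be a limit point of $b_t/\|b_t\|$. Then $xa\ge0$ on $S_\infty$. The normal equations give

$$E[(xb_t)z1_{S_t}]=E[R(z)z1_{S_t}]\ge0.$$

Dividing by $\|b_t\|$ and passing to the limit yields $E[(xa)z1_{S_\infty}]\ge0$. Hence $xa=0$ almost surely on $S_\infty$, contradicting regularity. ∎

### Proof of Theorem 2

On $S_s\setminus S_{s+1}$ we have $xb_s\notin(0,1)$, so $|p-xb_s|\ge m$. Therefore

$$\Delta(S_{s+1})\le E[(p-xb_s)^21_{S_{s+1}}]\le\Delta(S_s)-E[m^21_{S_s\setminus S_{s+1}}].$$

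Summing over $s\ge t$ proves (a).

If $A(S_\infty)$ is singular, there is an $a\ne0$ with $xa=0$ almost surely on $S_\infty$. Then, for every $t$,

$$\kappa(S_t)\le E[m^21_{S_t\setminus S_\infty}]\le\Delta(S_t).$$

This proves sufficiency in (b).

For necessity, Theorem 1 gives $\Delta(S_t)\le E[(p-z)^21_{S_t}]\to0$. It also gives $m>0$ almost surely on $S_\infty$. The function $a\mapsto E[m^21_{S_\infty}1\{xa\ne0\}]$ is thus positive on the unit sphere, and it is lower semicontinuous by Fatou's lemma. Hence $\kappa(S_t)\ge\kappa(S_\infty)>0$. ∎

### Proof of Theorem 3

**Lemma.** *Let $(v,y)$ have any distribution with $v$ scalar, $Ev^2<\infty$ and $0\le y\le1$. Let $f$ be the least squares fit of $y$ on $(1,v)$, assumed nonconstant. Let $g$ be the fit conditional on $D=\{0<f<1\}$, assumed unique. Then $g=a+cf$ with $a\le0$ and $a+c\ge1$. In particular, $c\ge1$ and $\{0<g<1\}\subset D$.*

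*Proof.* Write $g-f=h(f)$ with $h$ affine. For any affine $\ell$, the two sets of normal equations give

$$E[h(f)\ell(f)1_D]=E[(y-f)\ell(f)1_D]=E[(f-y)\ell(f)1_{D^c}].$$

Let $\mu$ and $\sigma^2>0$ be the mean and variance of $f$ given $D$, and take $\ell(s)=\sigma^2+(1-\mu)(s-\mu)$. The left side equals $P(D)\sigma^2h(1)$.

Since $\sigma^2\le\mu(1-\mu)$, we have $\ell(s)\le0$ for $s\le0$, and clearly $\ell(s)>0$ for $s\ge1$. Also $f-y\le0$ when $f\le0$, and $f-y\ge0$ when $f\ge1$. The right side is therefore nonnegative, so $h(1)\ge0$. Replacing $y$ by $1-y$ gives $h(0)\le0$. ∎

For (b), apply the lemma to the empirical distribution on $\hat S_t$. It gives $B(\hat b_{t+1})\subset B(\hat b_t)$, so $\hat S_{t+1}=B(\hat b_t)$ for every $t$. If the first fit is constant, both procedures delete nothing or both delete everything.

For (a), suppose inductively that $S_t=\{z\in I\}$ for an interval $I\supset(0,1)$. Then $A(S_t)$ is nonsingular. Let $L(z)=a+cz$ be the least squares fit of $R(z)$ on $(1,z)$ given $S_t$. Because $E(x\mid z)$ is affine, the residual is also orthogonal to $x$ on $S_t$, so $xb_t=L(z)$. Since $R$ is nondecreasing and 1-Lipschitz, and $R(z)$ is not constant on $S_t$, we have $0<c\le1$.

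Suppose $L(0)<0$. Then $z^*=(1-a)/c>1$, and $R-L$ is positive on $(-\infty,z^*)$ and negative on $(z^*,\infty)$. Hence $E[(R(z)-L(z))(z^*-z)1_{S_t}]>0$, contradicting the normal equations. So $L(0)\ge0$, and by symmetry $L(1)\le1$. Thus $B\subset B(b_t)$, which continues the induction.

It follows that $S_\infty\supset B$, so the design is regular. The lemma, applied with $v=z$, shows that the bands are nested and that $c_t$ is nondecreasing. All slopes, including the limiting one, are at least $c_0>0$, and $z$ has no atoms. Assumption 2 therefore holds, and Theorem 1 completes the proof. ∎

### Proof of Theorem 4

Let $\nu_N$ and $\omega_N$ be the sample analogues of $\nu$ and $\omega$, and let

$$W_N(S)=N^{-1}\sum_ix_i'u_i1\{x_i\in S\}.$$

If $S\subset B(b)$ and $\|b-\beta\|\le r$, then by (A.1) the OLS estimate $\hat b(S)$ on $S$ satisfies

$$\|A_N(S)(\hat b(S)-\beta)-W_N(S)\|\le r\,\omega_N(r). \tag{A.2}$$

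We use three facts from empirical process theory.

- A VC class of sets has $L^2(Q)$ covering numbers at most $(C/\epsilon)^C$, uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).
- A class with envelope $F$ satisfies $E\sup_f\sqrt N|(P_N-P)f|\le CJ(EF^2)^{1/2}$. Here $J=\sup_Q\int_0^1\{1+\log n(\epsilon,Q)\}^{1/2}d\epsilon$, and $n(\epsilon,Q)$ is the $L^2(Q)$ covering number at radius $\epsilon\|F\|_{Q,2}$ (ibid., Theorem 2.14.1).
- If $\hat f$ belongs to a Donsker class and tends to $f$ in $L^2(P)$, in probability, then $\sqrt N(P_N-P)(\hat f-f)\overset p\to0$ (van der Vaart, 1998, Lemma 19.24).

*Step 1: A fixed number of rounds.* For each fixed $t$ reached by the population sequence, we claim that $\nu_N(\hat S_t\triangle S_t)$ and $\nu(\hat S_t\triangle S_t)$ are $o_p(1)$. This is trivial for $t=0$. If it holds at $t$ and $A(S_t)$ is nonsingular, then $\hat b_t\overset p\to b_t$, because $\|x\|\ge1$ and $|y|\le1$. Moreover,

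$$\hat S_{t+1}\triangle S_{t+1}\subset(\hat S_t\triangle S_t)\cup\{x\in S_t:\min(|xb_t|,|xb_t-1|)\le\|\hat b_t-b_t\|\|x\|\}.$$

Assumption 2 and the law of large numbers give the claim at $t+1$.

Intersections of $t$ bands form a VC class, and $E(u\mid x)=0$. The third fact therefore gives

$$W_N(\hat S_t)=W_N(S_t)+o_p(N^{-1/2}). \tag{A.3}$$

Part (b) now follows. Indeed $A_N(\hat S_\infty)\preceq A_N(\hat S_t)\overset p\to A(S_t)$, and in a design that is not regular the smallest eigenvalue of $A(S_t)$ reaches or tends to zero. From here on the design is regular.

*Step 2: Noise removed in late rounds.* Put $r_t=2^{-t}$ and

$$D_t=\sup\big\|W_N\big((B(c_0)\cap\dots\cap B(c_{t-1}))\setminus B(c_t)\big)\big\|,$$

where the supremum is over all vectors $c_0,\dots,c_t$ with $\|c_t-\beta\|\le r_t$. Since $u=0$ outside $B$, (A.1) shows that $F=\|x\||u|1_{H(r_t)}$ is an envelope for each coordinate. On $H(r)$ we have $p(1-p)\le r\|x\|$, so $EF^2\le r_tE\|x\|^3$.

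Each set in the supremum is an intersection of $t+1$ bands or complements of bands. Covering each factor at radius $\epsilon/(t+1)$ gives $\log n(\epsilon,Q)\le C(t+1)\log(C(t+1)/\epsilon)$, so $J\le C(t+1)$. Hence, with $C$ independent of $t$ and $N$,

$$\sqrt N\,ED_t\le C(t+1)2^{-t/2}. \tag{A.4}$$

We also need $U_N(r)=N^{-1}\sum_i\|x_i\||u_i|1\{x_i\in H(r)\}$. Since $E(|u|\mid x)=2p(1-p)$, we have $EU_N(r)\le2r\omega(r)$. Thus $U_N(M/\sqrt N)=o_p(N^{-1/2})$ for each fixed $M$.

*Step 3: Control of all later iterates.* By Theorem 1, every sufficiently large $T$ satisfies $\|b_T-\beta\|<r_T$ and $\omega(r_T)<\lambda/8$. Fix such a $T$. Let $\rho=M/\sqrt N$, with $N$ large enough that $\rho<r_T$. Let $\mathcal E$ be the event that

$$\|\hat b_T-\beta\|\le r_T,\qquad\omega_N(r_T)\le\lambda/8,\qquad A_N\big((\hat S_T\cap B)\setminus H(r_T)\big)\succeq(\lambda/2)I,$$

$$\|W_N(\hat S_T)\|+\sum_{s\ge T}D_s+U_N(\rho)\le\lambda\rho/4.$$

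The first three conditions hold with probability approaching one, by Step 1 and because $S_\infty\subset S_T\cap B$ almost surely. By (A.3) and Step 2, the last holds with limiting probability as close to one as desired when $M$ is large.

We claim that, on $\mathcal E$,

$$\|\hat b_t-\beta\|\le\max(r_t,\rho)\quad\text{for all }t\ge T. \tag{A.5}$$

Suppose this holds in rounds $T,\dots,t$. By (A.1), these rounds delete no point of $B\setminus H(r_T)$, so $A_N(\hat S_{t+1})\succeq(\lambda/2)I$.

A round $s$ with $r_s>\rho$ changes $W_N$ by at most $D_s$ in norm. In rounds with $r_s\le\rho$, each deleted observation either has $u_i=0$ or lies in $H(\rho)$. No observation is deleted twice, so these rounds together change $W_N$ by at most $U_N(\rho)$. Therefore

$$\|W_N(\hat S_{t+1})-W_N(\hat S_T)\|\le\sum_{s\ge T}D_s+U_N(\rho). \tag{A.6}$$

Now (A.2) gives

$$\|\hat b_{t+1}-\beta\|\le\frac2\lambda\Big(\frac{\lambda\rho}4+\frac\lambda8\max(r_t,\rho)\Big)\le\max(r_{t+1},\rho).$$

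This proves (A.5).

*Step 4: The expansion.* On $\mathcal E$ there is no breakdown, and $\tilde\beta=\hat b_t$ for all large $t$. So $\|\tilde\beta-\beta\|\le\rho$. Since $\hat S_\infty\subset B(\tilde\beta)$, (A.2) gives

$$\|A_N(\hat S_\infty)(\tilde\beta-\beta)-W_N(\hat S_\infty)\|\le\rho\,\omega_N(\rho)=o_p(N^{-1/2}).$$

By (A.3) and (A.6), on $\mathcal E$,

$$\sqrt N\|W_N(\hat S_\infty)-W_N(S_\infty)\|\le\sqrt N\sum_{s\ge T}D_s+\sqrt N\|W_N(S_T\setminus S_\infty)\|+o_p(1).$$

The first two terms have total expectation at most $C\sum_{s\ge T}(s+1)2^{-s/2}+\nu(S_T\setminus S_\infty)^{1/2}$.

Apart from the null set $S_\infty\setminus B$, the set $\hat S_\infty\triangle S_\infty$ is contained in $(\hat S_T\triangle S_T)\cup(S_T\setminus S_\infty)\cup H(r_T)$. Hence

$$\nu_N(\hat S_\infty\triangle S_\infty)\le\nu(S_T\setminus S_\infty)+\omega(r_T)+o_p(1).$$

These bounds can be made arbitrarily small by the choice of $T$, after which $M$ can be chosen to make $\mathcal E$ arbitrarily likely. It follows that $W_N(\hat S_\infty)=W_N(S_\infty)+o_p(N^{-1/2})$ and $\nu_N(\hat S_\infty\triangle S_\infty)=o_p(1)$. This proves (4.1) and the convergence of $A_N(\hat S_\infty)$. The central limit theorem gives normality.

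For a retained observation, the OLS residual is $\hat u_i=y_i-R(x_i\tilde\beta)$, so $|\hat u_i^2-u_i^2|\le2\|x_i\|\|\tilde\beta-\beta\|$. Therefore $N^{-1}\sum_i\hat u_i^2x_i'x_i1\{x_i\in\hat S_\infty\}\overset p\to\Omega(S_\infty)$, which proves the variance claim. ∎

### Proof of Theorem 5

If $R(xb)=p$ almost surely, then $xb=z$ on $B$, so $b=\beta$. Thus $\beta$ is the unique population minimizer, and the uniform law of large numbers gives $\hat\beta\overset p\to\beta$.

Each function $s\mapsto(y_i-R(s))^2$ is continuously differentiable except at one point, where its derivative jumps downward. At an interior minimum no observation can sit at such a point, since otherwise a small change of the intercept in one direction would lower the objective. The first-order condition therefore holds, and it says that $\hat\beta$ is OLS on $B(\hat\beta)$.

Apply (A.2) with $r=\|\hat\beta-\beta\|$. Its right side is $o_p(\|\hat\beta-\beta\|)$. As in Step 1 above, $A_N(B(\hat\beta))\overset p\to A(B)$ and $W_N(B(\hat\beta))=W_N(B)+o_p(N^{-1/2})$. So $\hat\beta$ satisfies (4.1) with $B$ in place of $S_\infty$, and

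$$\sqrt N(\tilde\beta-\hat\beta)=\frac1{\sqrt N}\sum_i\big[A(S_\infty)^{-1}1\{x_i\in S_\infty\}-A(B)^{-1}1\{x_i\in B\}\big]x_i'u_i+o_p(1).$$

If $P(B\setminus S_\infty)=0$, the summand vanishes almost surely. Otherwise it equals $-A(B)^{-1}x_i'u_i\ne0$ on a set of positive probability, and the limit is a nonzero normal vector.

Finally, if $P(B\setminus S_\infty)=0$, the open set $B\cap\{x\gamma\notin[0,1]\}$ has probability zero. Under full support it is empty. Then $x\gamma$ is bounded on the slab $B$, so the slopes of $\gamma$ are orthogonal to every direction along which $z$ is constant. They are therefore proportional to the slopes of $\beta$. ∎

### Proof of Theorem 6

Let $x=(1,v,w)$ and $z=v$. Choose $\eta>0$ with $(1+2\eta)^2<1+\epsilon$. With probability $1-q$, let $(v,w)$ be uniform on the three discs of radius $h<\frac12$ centered at $(-1,0)$, $(2,1)$ and $(3,1)$. With probability $q$, let it be uniform on the disc of radius $h$ centered at $(\frac12,1+\eta)$. Only the fourth disc meets $B$, and Assumption 1 holds.

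The first three centers are not collinear, and $p=w$ at each of them. Thus $\gamma\to(0,0,1)'$ as $q,h\to0$. Fix $q$ so small that $x\gamma>1$ on the whole fourth disc for all sufficiently small $h$. As $h\to0$,

$$E(p-x\gamma)^2\le E(p-w)^2\to q(\tfrac12+\eta)^2,\qquad Em^2\to q/4.$$

The stated inequality therefore holds for small $h$.

With probability approaching one, the first round deletes the entire fourth disc. Every remaining observation has $y_i=R(z_i)$, $\|x_i\|<4$, and either $z_i<-\frac12$ or $z_i>\frac32$.

In any later regression, the vector of values $x_i\hat b_t-\frac12$ is a projection of the vector of values $y_i-\frac12$. Its mean square is at most $\frac14$, so some fitted value lies in $[0,1]$. For that observation $|x_i(\hat b_t-\beta)|>\frac12$, which gives $\|\hat b_t-\beta\|>\frac18$.

If a round deleted nothing, every term of $\sum_i(y_i-x_i\hat b_t)(z_i-x_i\hat b_t)$ over the remaining observations would be positive. The normal equations make this sum zero. Hence ITO must break down. ∎

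### Proof of Theorem 7

Let $x=(1,w)$ with $w\in\mathbb R^3$, and let $z=(1+w\theta)/2$ with $\theta=(5,5,5)'$. Define

$$a_1=(1,0,1),\quad a_2=(0,1,10),\quad a_3=(0,0,1),\quad a_4=(1,1,0),$$

$$(g_1,\dots,g_4)=(4,19,1,8),\qquad h_j=a_j\theta-g_j,$$

so that $(h_1,\dots,h_4)=(6,36,4,2)$.

The distribution of $w$ mixes a core and four pairs of points. The core is uniform on the ball of radius $r<1/\|\theta\|$ about zero and has relative weight one. Pair $j$ consists of the equally likely points $\pm a_j/h_j$ and has relative weight $r^2h_j^2/(5\eta)$, where $\eta>0$. On the core $2p-1=w\theta$, and $E(w'w\mid\text{core})=r^2I/5$. At $\pm a_j/h_j$ we have $2p-1=\pm1$, with $z\notin[0,1]$. Assumption 1 holds.

Consider the population regression on the core together with the pairs in a set $\mathcal I$. By symmetry its fitted value has the form $\{1+w(\theta-\delta)\}/2$. After a constant factor is removed, $\delta$ minimizes

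$$\eta\|\delta\|^2+\sum_{j\in\mathcal I}e_j^2,\qquad e_j=a_j\delta-g_j.$$

Thus $\delta$ does not depend on $r$. Pair $j$ lies in the new band exactly when $0<e_j<2h_j$.

As $\eta\downarrow0$, $\delta$ tends to the minimum-norm least squares solution of the equations $a_j\delta=g_j$, $j\in\mathcal I$. The first-order condition is $\eta\delta'=-\sum_{j\in\mathcal I}e_ja_j$. If these $a_j$ are linearly independent and the limit of $\delta'$ is $\sum_{j\in\mathcal I}\ell_ja_j$, it follows that $e_j/\eta\to-\ell_j$ for $j\in\mathcal I$. This determines the signs marked $0^\pm$ below.

| $\mathcal I$ | Limit of $\delta'$ | Limit of $(e_1,e_2,e_3,e_4)$ | Next $\mathcal I$ |
|---|---|---|---|
| $\{1,2,3,4\}$ | $(81,168,42)/31$ | $(-1,-1,11,1)/31$ | $\{3,4\}$ |
| $\{3,4\}$ | $(4,4,1)=a_3+4a_4$ | $(1,-5,0^-,0^-)$ | $\{1\}$ |
| $\{1\}$ | $(2,0,2)=2a_1$ | $(0^-,1,1,-6)$ | $\{2,3\}$ |
| $\{2,3\}$ | $(0,9,1)=9a_2-89a_3$ | $(-3,0^-,0^+,1)$ | $\{3,4\}$ |

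The first row satisfies the normal equations because $a_1+a_2-11a_3-a_4=0$.

Fix $\eta$ small enough that these transitions hold with strict inequalities and $\|\delta\|/2>1$ in each row. Then take $r$ small enough that the core lies strictly inside all four fitted bands. As $r\to0$, the probability of the core tends to one, $\Delta(S_0)\le E(p-z)^2=O(r^2)$, and $\kappa(S_0)\ge E[m^21_{\text{core}}]\to\frac14$. For small $r$, then, the core has probability above $1-\epsilon$ and $\Delta(S_0)<\epsilon\kappa(S_0)$. Under permanent deletion only the core remains after two rounds, $b_2=\beta$, and there are no ties.

The sample OLS estimates for the four sets $\mathcal I$ converge in probability to their population values. The support is compact and all the relevant inequalities are strict. With probability approaching one, the sample Newton version therefore makes exactly the transitions in the table. It repeats the last three forever, always retains the core, and stays at distance more than one from $\beta$. ∎
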